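# High-Rank Matrix Completion with Polynomially Many Rows via Mixed Pattern Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor methods can complete a matrix whose rows lie in an unknown union of $r$-dimensional subspaces of $\mathbb R^n$. They rely on rows that are observed on the same columns, and with polylogarithmically many entries per row their guarantee requires $n^{\Omega(\log n)}$ rows. Polynomially many rows are known to identify the subspaces, but whether they suffice for an efficient algorithm has remained open. We show that they do. Our estimator, Mixed Pattern Nearest Neighbors (MPNN), learns its coefficients from all observation patterns together. Under incoherence, separation and spanning conditions, it recovers the entire $m\times n$ matrix in polynomial time from the optimal $O(\mu r\log m)$ entries per row. The number of rows needed is a fixed power of $n$, of $(2/\varepsilon)^r$, where $\varepsilon$ is the separation, and of the inverse mass and conditioning parameters. For bounded matrices, approximate completion needs none of the three conditions.

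## 1. Introduction

Low-rank models allow the missing outcomes of one unit to be imputed from those of other units. When units receive different treatments, each treatment contributes its own low-rank matrix. Recorded treatments can be handled by synthetic nearest neighbors (Agarwal et al., 2023; Luo & Zhang, 2026). If the treatment of each unit is *not* recorded, the rows lie in an unknown union of subspaces, and the matrix may have full rank. Completing it is known as *high-rank matrix completion*, or subspace clustering with missing data.

We ask how many rows an efficient algorithm needs. Eriksson et al. (2012) showed that about $r\log^2 n$ entries per row are enough, provided there are $n^{\Omega(\log n)}$ rows. Pimentel et al. (2014) gave an alternative bound of order $n^{r+1}$ rows per subspace. Pimentel-Alarcón & Nowak (2016) then proved that $O(rn)$ generic rows per subspace identify the subspaces, without an efficient way to find them. To our knowledge, no polynomial-time algorithm was known to work at this sampling rate with a number of rows whose exponent in $n$ is an absolute constant.

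The obstacle is overlap. To decide whether two rows are close, one compares them on many common columns, and each additional common column costs a factor of nearly $n$ in the number of rows. Luo & Zhang (2026) meet a similar obstacle for rare treatments. They observe that when row factors are shared across treatment levels, the imputation coefficients do not depend on the level. The coefficients can therefore be learned from mixed data and applied to a scarce level.

Our setting is analogous, with *observation patterns* in the role of treatment levels. A row seen on $t$ columns has one of $n^t$ patterns, and typically no other row has the same one. After a kernel lifting, however, all patterns share the same row factors, and these factors have approximately polynomial rank. We learn their span from all rows, whatever their pattern or subspace, using the recursive projection technique of Liu & Li (2022). This yields the average over a row's nearest neighbors without finding any of them.

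Our contributions are the following.

1. We show that nearest-neighbor averages on a pattern of any length can be estimated while comparing rows on only one common column at a time (Theorem 4.4).
2. We obtain approximate completion of every bounded union-of-subspaces matrix, with no incoherence or separation (Theorem 4.5).
3. We obtain exact completion in polynomial time from the optimal number of entries per row, with an absolute exponent in the number of rows (Theorem 4.6). This holds even when no two rows share more than a constant number of columns (Corollary 4.8).

## 2. Preliminaries

There are $m$ units, $n$ outcomes and $l$ treatment levels. Unit $i$ has a hidden level $D_i\in[l]$ and outcomes $A_{ij}=u_i^\top v_j^{(D_i)}$, with factors in $\mathbb R^r$. The matrix and the levels are fixed and otherwise arbitrary. Each entry is revealed independently with probability $p$.

On $\mathbb R^n$ we use $\langle x,y\rangle=\frac1n\sum_jx_jy_j$ and its norm $\|\cdot\|$. In any Hilbert space, $ab^\top$ is the operator $w\mapsto\langle b,w\rangle a$, and $\|\cdot\|_F$ is the Hilbert–Schmidt norm. We write $\mathbb E_x$ for the average over the rows $x$ of $A$.

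**Problem Statement.** Given the revealed entries and the parameters in the assumptions below, recover $A$ in polynomial time. Time is measured in real arithmetic, with exponentials and symmetric eigendecompositions available.

**Assumption 2.1** (Union of subspaces). The rows of level $d$ lie in an $r$-dimensional subspace $S_d\subset\mathbb R^n$, and every row has $\|x\|\le1$.

Let $\Pi_d$ be the orthogonal projection onto $S_d$. A *pattern* is a tuple $J=(j_1,\dots,j_t)$ of independent uniform column indices. We put $\|z\|_J^2=\frac1t\sum_{s}z_{j_s}^2$, so that
$$\|z\|_J\le\|z\|_\infty\le\sqrt n\,\|z\|.\tag{1}$$
A *draw* is a uniformly random row, seen at $2t$ independent uniform indices. The first $t$ indices form its pattern. Lemma B.1 shows how to obtain independent draws from the data. For a single uniform index $j$, the vector $\hat x=nx_je_j$ has mean $x$ and satisfies $\mathbb E\|\hat x\|^2\le n$.

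### 2.1 Identification

Fix $\sigma>0$. A target row $y$ with pattern $J$ gives each row $x$ the weight
$$W_{y,J}(x)=\exp\big(-\sigma^2\|x-y\|_J^2/2\big).$$
Let $\xi:\mathbb R\to\mathcal G$ be a Gaussian feature map into a real Hilbert space, with $\langle\xi(a),\xi(b)\rangle=e^{-\sigma^2(a-b)^2/(2t)}$. Let $\mathcal H$ be the orthogonal sum of $n$ copies of $\mathcal G$. Define $\hat\Phi(x,j)\in\mathcal H$ to be $\sqrt n\,\xi(x_j)$ in copy $j$ and zero elsewhere, and put
$$\Phi(x)=\frac1n\sum_j\hat\Phi(x,j),\qquad Q_s(x,J)=\hat\Phi(x,j_1)\otimes\cdots\otimes\hat\Phi(x,j_s).$$
The vector $\Phi(x)$ has norm one, and $Q_s(x,J)$ depends only on observed entries.

**Lemma 2.2** (Row factors are shared across patterns). For all $x,y,J$,
$$W_{y,J}(x)=\big\langle\Phi(x)^{\otimes t},Q_t(y,J)\big\rangle .$$
Moreover, $\mathbb E_JQ_s(x,J)=\Phi(x)^{\otimes s}$ and $\mathbb E_J[Q_s(x,J)Q_s(x,J)^\top]\preceq I$ for all $s\le t$.

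The factor $\Phi(x)^{\otimes t}$ does not depend on $J$. Any linear relation among these factors is therefore valid under every pattern. The next lemma shows that there are many approximate relations.

**Lemma 2.3** (Approximate rank). Let Assumption 2.1 hold and let $0<\eta<1$. Suppose that, with probability at least $1-\eta/2$ over $J$, all rows satisfy $\|x\|_J^2\le2$. Put
$$q=\lceil22\sigma^2+\log_2(2/\eta)\rceil,\qquad R=l\binom{q+r}{r}.\tag{2}$$
For each $s\le t$, some subspace of dimension at most $R$ is within squared distance $\eta$ of $\Phi(x)^{\otimes s}$ for every row $x$.

Both lemmas are proved in Appendix B.1.

## 3. From Nearest Neighbors to MPNN: Data Integration across Patterns

### 3.1 Nearest neighbors under sparse sampling

The ideal nearest-neighbor estimate of $y$ is $b/Z$, where
$$Z=\mathbb E_xW_{y,J}(x),\qquad b=\mathbb E_x\big[W_{y,J}(x)\,x\big].\tag{3}$$
To evaluate even one weight, we need a row observed on all of $J$. If the indices are distinct, the expected number of other such rows is at most $mp^t$. For $p=n^{-1+o(1)}$ and $t\ge\log n$, this vanishes whenever $m$ is polynomial in $n$.

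### 3.2 Mixed Pattern Nearest Neighbors

MPNN learns a map $\Gamma_t$ with at most $R$ orthonormal rows that nearly preserves the factors $\Phi(x)^{\otimes t}$. It adds one tensor factor at a time.

> **Algorithm 1: MPNN**
>
> **Input:** $t,\sigma,R$ and a batch size $M$. Set $\Gamma_0=1$.
>
> **For** $s=1,\dots,t$:
> 1. Take $M$ new draws. In each, use two disjoint blocks of $s$ indices to form two copies $\hat z,\hat z'$ of $(\Gamma_{s-1}\otimes I)Q_s$.
> 2. Let $\hat C_s$ be the average of $\frac12(\hat z\hat z'^\top+\hat z'\hat z^\top)$.
> 3. Let the rows of $B_s$ be orthonormal eigenvectors for the $R$ largest positive eigenvalues of $\hat C_s$, or for all of them if there are fewer. Set $\Gamma_s=B_s(\Gamma_{s-1}\otimes I)$.
>
> Take $M$ new draws. Let $\hat\Theta$ be the average of $(1,\hat x)\,(\Gamma_tQ_t(x,J))^\top$, where $\hat x$ uses index number $t+1$.
>
> **Output** for a target $(y,J)$: the pair $(\hat Z,\hat b)=\hat\Theta\,\Gamma_tQ_t(y,J)$ and the synthetic row $\hat c=\hat b/\hat Z$. If $\hat Z\le0$, set $\hat c=0$.

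The output combines the rows of the last batch with coefficients $\frac1M\langle\Gamma_tQ_t(x,J'),\Gamma_tQ_t(y,J)\rangle$. Their patterns $J'$ need not meet $J$.

**Remark 3.1** (Implementation). No tensor is ever stored. The eigenvectors in Step 3 are combinations of the $2M$ sample vectors and can be found from their Gram matrix. Its entries are computed recursively from
$$\langle\hat\Phi(x,j),\hat\Phi(x',j')\rangle=n\,\mathbf 1\{j=j'\}\,e^{-\sigma^2(x_j-x'_j)^2/(2t)}.$$
The running time is polynomial in $M$, $t$ and $n$.

### 3.3 Finding the subspaces

A synthetic row has no missing entries, so every row can be compared with it. We use synthetic rows to locate the subspaces, and then remove the remaining error by an iteration.

Given an estimate $\hat S$, a linear map $X:\hat S\to\hat S^\perp$ defines the subspace $S(X)=\{z+Xz:z\in\hat S\}$. Consider a draw $x$ with pattern $J$ and next index $j$. Let $T_X$ be the least-squares projection onto $S(X)$ in $\|\cdot\|_J$, and define
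$$F(X)=(x-T_Xx)_j,\qquad L(H)=\big((I-T_0)HT_0x\big)_j.\tag{4}$$
Both depend only on observed entries. For a set of draws, we stack them into a vector $F(X)$ and a linear map $L$.

> **Algorithm 2: SubspaceCompletion**
>
> **Input:** the inputs of Algorithm 1, thresholds $\varepsilon,\rho,\lambda,\tau$, a seed count $s_0$ and an iteration count $k$.
> 1. Run Algorithm 1, and compute $\hat c$ for $s_0$ new draws, called seeds.
> 2. Take $M$ new draws. For each $\hat c$, accept a draw if $\|x-\hat c\|_J\le11\rho$. Let $\hat\pi$ be the accepted fraction. Let $\hat\Sigma$ be the average of $\mathbf 1\{\text{accepted}\}\frac12(\hat x\hat x'^\top+\hat x'\hat x^\top)$, using indices number $t+1$ and $t+2$. Let $\hat P$ project onto its top $r$ eigenvectors.
> 3. Keep $\hat P$ if $\hat\pi\ge\lambda/2$ and $\operatorname{tr}((I-\hat P)\hat\Sigma)\le2\tau$. Choose a maximal family of kept projections at pairwise operator distance greater than $\varepsilon/2$. Call their ranges $\hat S_1,\hat S_2,\dots$
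> 4. Take $M$ new draws. For each $d$, select those at $\|\cdot\|_J$-distance greater than $\varepsilon/4$ from every $\hat S_{d'}$ with $d'\ne d$. Using these draws and $\hat S=\hat S_d$, run $k$ steps of $X\leftarrow X+L^+F(X)$ from $X=0$.
> 5. Replace each row of the matrix by its best fit, on its own pattern, in the union of the resulting subspaces $S(X)$.

## 4. Theoretical results

### 4.1 Additional assumptions

The following conditions are used only for exact recovery. The parameters $\varepsilon,\nu,\kappa$ lie in $(0,1]$.

**Assumption 4.1** (Incoherence). For all $d,d'$ and all $z\in S_d+S_{d'}$, we have $\|z\|_\infty^2\le\mu r\|z\|^2$.

**Assumption 4.2** (Separation). Each level has at least $\nu m$ rows at distance at least $\varepsilon$ from all the other subspaces. We call these rows *far*.

**Assumption 4.3** (Linear span inclusion). Put $\alpha=\nu(\varepsilon/90)^r/(4l)$. Every set $I$ of at least $\alpha m$ rows of level $d$ satisfies $\frac1m\sum_{x\in I}xx^\top\succeq\kappa\Pi_d$.

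**Justification.** These are counterparts of the conditions of Eriksson et al. (2012), though they are not identical. Assumption 4.1 replaces their incoherence of subspaces and of differences of data vectors. It excludes levels that differ in only a few columns. Assumption 4.2 allows the subspaces to intersect. Assumption 4.3 replaces their requirement that any $r$ vectors of a level span it. Our version is quantitative, but it concerns only large sets.

### 4.2 Finite-sample bound and exact recovery

Throughout, $C$ denotes a sufficiently large absolute constant.

**Theorem 4.4** (Neighbor averages without overlap). In the setting of Lemma 2.3, run Algorithm 1 on independent draws with $M\ge4R^3n^2/\eta^2$. For every fixed $y$ and an independent pattern $J$,
$$\mathbb E\big[(\hat Z-Z)^2+\|\hat b-b\|^2\big]\le10t\eta .$$

**Theorem 4.5** (Finite-sample error bound). Let Assumption 2.1 hold, let $|A_{ij}|\le1$, and let $0<\varepsilon\le1$. Suppose that
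$$pn\ge250\,\varepsilon^{-2}\log m,\qquad m\ge\big(nl(2/\varepsilon)^r\big)^C .$$
Then Algorithm 1, with its output clipped to $[-1,1]$, runs in polynomial time and satisfies
$$\frac1{mn}\,\mathbb E\sum_{i,j}(\hat A_{ij}-A_{ij})^2\le C\varepsilon^2 .$$

**Theorem 4.6** (Exact recovery). Let Assumptions 2.1 and 4.1–4.3 hold. Suppose that
$$pn\ge250\,\mu r\log m,\qquad m\ge\left(\frac{n\,(2/\varepsilon)^r}{\nu\kappa}\right)^C .$$
With probability at least $1-1/n$, simultaneously for all $k\ge1$, Algorithm 2 runs in time polynomial in $m$ and $k$ and returns $\hat A$ with
$$\max_{i,j}|\hat A_{ij}-A_{ij}|\le9n\,2^{-k}.$$

The proofs, including the choices of inputs, are in Appendices B.2–B.4. Higher precision in Theorem 4.6 requires no additional data. If the entries lie on a known grid, rounding returns $A$ itself.

### 4.3 Sample efficiency for large matrices

**Remark 4.7** (Entries per row). The order $\mu r\log m$ is necessary even for one subspace, by the coupon-collector argument of Candès & Tao (2010). Let $S_1$ be spanned by the indicators of $r$ disjoint blocks of $n/(\mu r)$ columns. If $p\le1/2$ and $pn\le\frac14\mu r\log m$, each row misses the first block with probability at least $m^{-1/2}$. With high probability some row misses it, and its value there is undetermined.

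#### 4.3.1 Case study: random subspaces

Fix $a\ge1$, and let $l\le n^a$ and $r\le a\log n$. Let each $S_d$ be the span of an independent $n\times r$ Gaussian matrix. Each row independently chooses a uniform level and a uniform point in the unit ball of its subspace.

**Corollary 4.8.** There are constants $c,c'$, depending only on $a$, for which the following holds with probability $1-o(1)$. With $m=n^c$ rows and $p=c'\log^2n/n$, Algorithm 2 recovers the matrix as in Theorem 4.6, although no two rows share more than $2c$ observed columns.

The proof is in Appendix B.5. For $r$ of order $\log n$, both earlier bounds, $n^{\Omega(\log n)}$ and $n^{r+1}$, are superpolynomial.

## 5. Conclusions and Future work

Sharing imputation coefficients across observation patterns removes the need for overlap in high-rank matrix completion. The exponent of $n$ in the number of rows becomes an absolute constant, and the number of entries per row is optimal.

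The exponent we obtain is large, and we make no claim of practical efficiency. As in Eriksson et al. (2012), the number of rows is exponential in $r$. It remains open to reduce this dependence, to approach the information-theoretic $O(rn)$ rows per subspace, and to allow noisy entries.

## References

- Agarwal, A., Dahleh, M., Shah, D., and Shen, D. Causal matrix completion. *COLT*, 2023.
- Candès, E. and Tao, T. The power of convex relaxation: near-optimal matrix completion. *IEEE Trans. Inf. Theory*, 2010.
- Cao, S., Liang, P., and Valiant, G. One-sided matrix completion from two observations per row. *ICML*, 2023.
- Diakonikolas, I. and Kane, D. Implicit high-order moment tensor estimation and learning latent variable models. arXiv preprint, 2024.
- Eriksson, B., Balzano, L., and Nowak, R. High-rank matrix completion. *AISTATS*, 2012.
- Golub, G. and Pereyra, V. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. *SIAM J. Numer. Anal.*, 1973.
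- Liu, A. and Li, J. Clustering mixtures with almost optimal separation in polynomial time. *STOC*, 2022.
- Luo, M. and Zhang, Z. Causal matrix completion under multiple treatments via mixed synthetic nearest neighbors. arXiv:2603.11942, 2026.
- Ongie, G., Willett, R., Nowak, R., and Balzano, L. Algebraic variety models for high-rank matrix completion. *ICML*, 2017.
- Ongie, G., Pimentel-Alarcón, D., Balzano, L., Willett, R., and Nowak, R. Tensor methods for nonlinear matrix completion. *SIAM J. Math. Data Sci.*, 2021.
- Oseledets, I. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
- Pimentel, D., Nowak, R., and Balzano, L. On the sample complexity of subspace clustering with missing data. *IEEE SSP Workshop*, 2014.
- Pimentel-Alarcón, D. and Nowak, R. The information-theoretic requirements of subspace clustering with missing data. *ICML*, 2016.
- Tropp, J. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
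- Tsakiris, M. and Vidal, R. Theoretical analysis of sparse subspace clustering with missing entries. *ICML*, 2018.

## Appendix A. Related Works

The literature on high-rank completion usually works with the transpose of our matrix. The outline of Algorithm 2, which passes from seeds to neighborhoods to subspaces, is due to Eriksson et al. (2012). Their seeds are incomplete, which is why their neighbors must overlap. Tsakiris & Vidal (2018) analyze sparse subspace clustering with missing entries under much denser sampling. Ongie et al. (2017, 2021) lift the data by polynomial kernels so that it has low rank, and study identifiability and algorithms for the lifted problem. At a fixed lifting degree, the number of entries needed per row grows polynomially with $l$. Our lifting order grows with $\log m$.

A similar principle of fitting coefficients on mixed levels and using them on a scarce one appears in Luo & Zhang (2026), who build on Agarwal et al. (2023). Their levels are recorded, and their anchor blocks are fully observed.

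The recursive projection in Algorithm 1 is due to Liu & Li (2022), and was developed for other latent variable models by Diakonikolas & Kane (2024). It is related to the tensor-train construction of Oseledets (2011). What we add is its use for missing entries. Lemma 2.2 shows that a single observed entry per tensor factor causes no exponential growth in variance, at any kernel bandwidth. The two-entry covariance estimator in Algorithm 2 is standard (see Cao et al., 2023), and the final iteration is a form of variable projection (Golub & Pereyra, 1973).

## Appendix B. Proofs

### B.1 Proof of Identification

**Proof of Lemma 2.2.** We have $\langle\Phi(x),\hat\Phi(y,j)\rangle=\langle\xi(x_j),\xi(y_j)\rangle$. Multiplying over $j_1,\dots,j_t$ gives the first identity.

For a uniform $j$, the mean of $\hat\Phi(x,j)$ is $\Phi(x)$. Its second moment is block diagonal with blocks $\xi(x_j)\xi(x_j)^\top\preceq I$. The indices are independent, so the mean and second moment of $Q_s$ are the tensor powers of these. ∎

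**Proof of Lemma 2.3.** Take a pattern $J$ and independent standard Gaussians $g_1,\dots,g_s$. Define the random linear form
$$\varphi(x)=\frac{\sigma}{\sqrt t}\sum_{h\le s}g_hx_{j_h}.$$
Then $\langle\Phi(x)^{\otimes s},\Phi(x')^{\otimes s}\rangle=\mathbb E\cos(\varphi(x)-\varphi(x'))$. So the vectors $\Phi(x)^{\otimes s}$ have the same Gram matrix as the random variables $e^{\mathrm i\varphi(x)}$ in complex $L^2$, viewed as a real Hilbert space. It suffices to approximate the latter. An approximating subspace can then be projected onto their span and carried over by the isometry.

Let $\mathcal E$ be the event that $\|x\|_J^2\le2$ for all rows, and put
$$f_x=\mathbf 1_{\mathcal E}\sum_{h<q}\frac{(\mathrm i\varphi(x))^h}{h!}.$$
Given $J\in\mathcal E$, the variable $\varphi(x)$ is Gaussian with variance at most $2\sigma^2$. The Taylor remainder is at most $|\varphi(x)|^q/q!$. Since $(2q-1)!!\le2^qq!$,
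$$\mathbb E\big|e^{\mathrm i\varphi(x)}-f_x\big|^2\le\frac\eta2+\frac{(2\sigma^2)^q(2q-1)!!}{(q!)^2}\le\frac\eta2+\Big(\frac{4e\sigma^2}{q}\Big)^q\le\eta .$$
On $S_d$, the map $x\mapsto f_x$ is a polynomial of degree below $q$ in $r$ real coordinates, with coefficients in $L^2$. Its values span at most $\binom{q+r}{r}$ real dimensions. Summing over the levels gives $R$. ∎

### B.2 Proof of Theorem 4.4

By induction, $\Gamma_s$ has at most $R$ orthonormal rows. Lemma 2.2 therefore gives
$$\mathbb E_J\|\Gamma_sQ_s(x,J)\|^2\le R.\tag{5}$$
Put $\psi_s(x)=\Gamma_s\Phi(x)^{\otimes s}$ and $e_s=\mathbb E_x(1-\|\psi_s(x)\|^2)$, so that $e_0=0$.

Condition on $\Gamma_{s-1}$. Let $z(x)=(\Gamma_{s-1}\otimes I)\Phi(x)^{\otimes s}$ and $C_s=\mathbb E_xz(x)z(x)^\top$. Given the row, $\hat z$ and $\hat z'$ are independent with mean $z(x)$. By (5), each has expected squared norm at most $Rn$. Hence $\hat C_s$ is unbiased, and
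$$\mathbb E\|\hat C_s-C_s\|_F\le Rn/\sqrt M .$$

The map $\Gamma_{s-1}\otimes I$ is a contraction. By Lemma 2.3, some projection $P$ of rank at most $R$ has $\operatorname{tr}((I-P)C_s)\le\eta$. The projection $P_s=B_s^\top B_s$ maximizes $\operatorname{tr}(P_s\hat C_s)$ among projections of rank at most $R$. Thus
$$e_s-e_{s-1}=\operatorname{tr}((I-P_s)C_s)\le\eta+2\sqrt R\,\|\hat C_s-C_s\|_F .$$
Summing over $s$ and using the bound on $M$ gives $\mathbb Ee_t\le2t\eta$.

Now define
$$\mathcal M=\mathbb E_x\big[(1,x)(\Phi(x)^{\otimes t})^\top\big],\qquad\Theta=\mathbb E_x\big[(1,x)\psi_t(x)^\top\big].$$
Since $\|(1,x)\|^2\le2$, Jensen's inequality gives $\|\mathcal M-\Theta\Gamma_t\|_F^2\le2e_t$. Given $\Gamma_t$, the estimate $\hat\Theta$ is unbiased, and (5) gives $\mathbb E\|\hat\Theta-\Theta\|_F^2\le(1+n)R/M\le\eta$. Hence
$$\mathbb E\|\mathcal M-\hat\Theta\Gamma_t\|_F^2\le8t\eta+2\eta\le10t\eta .$$
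By Lemma 2.2, $(Z,b)=\mathcal MQ_t(y,J)$. The same lemma gives $\mathbb E_J\|GQ_t(y,J)\|^2\le\|G\|_F^2$ for every Hilbert–Schmidt operator $G$. Take $G=\mathcal M-\hat\Theta\Gamma_t$. ∎

### B.3 Proof of the finite-sample bound

We first record three facts that serve both remaining theorems.

**Lemma B.1** (Sampling). Let $t\ge60\log m$ and $pn\ge4t$. Except with probability $m^{-2}$, every row can be given $2t$ independent uniform indices at which it is observed. Choosing $m_0$ rows with replacement then simulates $m_0$ independent draws, also independent of the indices of one fixed target row, except with probability $(m_0+1)^2/m$.

*Proof.* By Chernoff's bound, a row has fewer than $2t$ entries with probability at most $e^{-t/2}\le m^{-30}$. Condition on the numbers of entries. For each row, generate $2t$ independent uniform indices. Replace their distinct values, in order of appearance, by the first elements of a random ordering of the observed columns. By symmetry, the result is again independent and uniform. The simulation fails only if a row is chosen twice or the target is chosen. ∎

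For $\rho,\lambda\in(0,1]$, set
$$\Lambda=\log\frac2{\lambda\rho},\qquad\sigma^2=\frac\Lambda{\rho^2},\qquad\zeta=\frac{\rho\,e^{-5\Lambda}}{4\sqrt n}.\tag{6}$$

**Lemma B.2** (Localization). Suppose at least $\lambda m$ rows lie within $2\rho$ of the row $y$. Suppose also that, for all rows $x$,
$$\tfrac12\|x-y\|^2-\rho^2\le\|x-y\|_J^2\le\tfrac32\|x-y\|^2+\rho^2.\tag{7}$$
Then $\mathbb E_x[W_{y,J}(x)\|x-y\|]\le6\rho Z$. If in addition $|\hat Z-Z|\le\zeta$ and $\|\hat b-b\|\le\zeta$, then $\|\hat c-b/Z\|_\infty\le\rho$.

*Proof.* Rows within $2\rho$ of $y$ have weight at least $e^{-7\Lambda/2}$, so $Z\ge e^{-9\Lambda/2}$. Rows farther than $5\rho$ have weight at most $e^{-23\Lambda/4}$, and all distances are at most 2. The weighted mean distance is therefore at most $5\rho+2e^{-5\Lambda/4}\le6\rho$.

For the second claim, $\|b/Z\|\le1$ gives $\|\hat c-b/Z\|\le2\zeta/(Z-\zeta)\le\rho/\sqrt n$. Now apply (1). ∎

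**Lemma B.3** (Size of $R$). Suppose $N\ge\max\{n,l,(2/\varepsilon)^r\}$, $\rho\ge\varepsilon/30$ and $\lambda\ge N^{-O(1)}$. Then $\zeta\ge N^{-O(1)}$. If also $\eta\ge N^{-O(1)}$, then $R\le N^{O(1)}$.

*Proof.* We have $\Lambda=O(\log N)$, which proves the first claim. It also gives $q=O(\varepsilon^{-2}\log N)$. Therefore
$$\binom{q+r}r\le\big(e(1+q/r)\big)^r\le\Big(\frac C{\varepsilon^2}\Big)^r\Big(1+\frac{\log N}r\Big)^r\le\Big(\frac C{\varepsilon^2}\Big)^rN\le N^{O(1)}.\qquad∎$$

**Proof of Theorem 4.5.** Let $N=nl(2/\varepsilon)^r$. Use (2) and (6) with
$$t=\lceil60\varepsilon^{-2}\log m\rceil,\qquad\rho=\varepsilon,\qquad\lambda=\frac{\varepsilon^2(\varepsilon/3)^r}{l},\qquad\eta=\frac{\varepsilon^2\zeta^2}{10n},$$
and take $M=\lceil4R^3n^2/\eta^2\rceil$. We have $4t\le pn\le n$. By Lemma B.3, the algorithm uses $N^{O(1)}$ draws, so the simulation in Lemma B.1 fails with probability at most $\varepsilon^2$. Lemma 2.3 applies because the entries are bounded by one.

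By a volume argument, the rows can be partitioned into at most $l(3/\varepsilon)^r$ cells of diameter at most $2\varepsilon$. The cells with fewer than $\lambda m$ rows contain at most $\varepsilon^2m$ rows in total. Fix a row $y$ in any other cell.

For each row $x$, apply Bernstein's inequality to the variables $(x_j-y_j)^2/4\in[0,1]$. It shows that (7) fails with probability at most $2e^{-t\varepsilon^2/19}\le2m^{-3}$. By Theorem 4.4 and Markov's inequality, the estimation error exceeds $\zeta$ with probability at most $\varepsilon^2$.

Outside an event of probability $O(\varepsilon^2)$, Lemma B.2 thus gives $\|\hat c-y\|\le7\varepsilon$. Clipping does not increase this error, and it bounds the error of every row by 2. Averaging over the rows proves the theorem. ∎

### B.4 Proof of exact recovery

Let $N=n(2/\varepsilon)^r/(\nu\kappa)$, and note that $l\le1/\nu\le N$. With a small absolute constant $c_0$, use (2) and (6) with
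$$t=\lceil60\mu r\log m\rceil,\qquad\rho=\frac\varepsilon{30},\qquad\lambda=\nu\Big(\frac\rho3\Big)^r=4l\alpha,\qquad\eta=\frac{\zeta^2}{100n^2l},$$
$$s_0=\Big\lceil\frac{10nl}\lambda\Big\rceil,\qquad\omega=\frac{c_0\varepsilon\sqrt\kappa}{n^3},\qquad\tau=\frac{\kappa\omega^2}3 .$$
Again $4t\le pn\le n$. By Lemma B.3, these quantities and $R$ all lie between $N^{-O(1)}$ and $N^{O(1)}$. Take $M=\lceil N^{C_1}\rceil$ for a large absolute $C_1$, and then take $C$ large compared with $C_1$.

We exclude six events, each of probability at most $1/(10n)$. The first is failure of the simulation in Lemma B.1.

**Step 1: all patterns are good.** Call $J$ *good* if
$$\tfrac12\|z\|^2\le\|z\|_J^2\le\tfrac32\|z\|^2\qquad\text{for all }d,d'\text{ and all }z\in S_d+S_{d'}.$$
We use the matrix Chernoff bound (Tropp, 2012) in the following form. Take $t$ i.i.d. positive semidefinite $h\times h$ matrices with mean $I$ and norm at most $K$. Their average has spectrum in $[\frac12,\frac32]$, except with probability $2he^{-t/(10K)}$.

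Apply this to the forms $z\mapsto z_j^2$ on $S_d+S_{d'}$, with $K=\mu r$. A pattern is bad with probability at most $4rl^2m^{-6}\le\delta:=4m^{-3}$. We exclude the event that some row has a bad pattern. Since $\delta\le\eta/2$, Theorem 4.4 applies.

**Step 2: each level has a useful seed.** The far rows of level $d$ are covered by $(3/\rho)^r$ balls of radius $\rho$ centered at far rows. One such ball, $\mathcal B_d$, contains at least $\lambda m$ rows. We exclude the event that some $\mathcal B_d$ contains no seed, which has probability at most $le^{-10nl}$.

Let $y$ be the first seed in $\mathcal B_d$. Its choice is independent of its pattern and of the training draws. By Theorem 4.4, its estimation error exceeds $\zeta$ with probability at most $10t\eta/\zeta^2\le1/(10nl)$. We exclude this for all $d$.

Lemma B.2 now applies to $y$. The vector $b/Z-y$ is a weighted average of differences $x-y$ of rows. Hence every good pattern $J'$ satisfies
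$$\|\hat c-y\|_{J'}\le\rho+\sqrt{3/2}\cdot6\rho\le8.4\rho .$$
If $x\in\mathcal B_d$, then $\|x-\hat c\|_{J'}\le8.4\rho+\sqrt{3/2}\cdot2\rho<11\rho$. If $x$ has another level, then $\|x-y\|\ge29\rho$, so $\|x-\hat c\|_{J'}\ge29\rho/\sqrt2-8.4\rho>11\rho$.

Thus this seed accepts each row of $\mathcal B_d$ with probability at least $1-\delta$. It accepts each row of another level with probability at most $\delta$.

**Step 3: the retained subspaces match the levels.** Condition on all the synthetic rows. For any seed, let $a(x)$ be the probability that a draw of row $x$ is accepted. Put $\pi=\mathbb E_xa(x)$ and $\Sigma=\mathbb E_x[a(x)xx^\top]$. The estimates are unbiased, with
$$\mathbb E(\hat\pi-\pi)^2\le1/M,\qquad\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le n^2/M .$$
The nuclear norm satisfies $\|\cdot\|_*\le\sqrt n\|\cdot\|_F$. By Chebyshev's inequality and a union bound, we may exclude the event that some seed violates
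$$|\hat\pi-\pi|\le\lambda/8,\qquad\|\hat\Sigma-\Sigma\|_*\le\tau .$$

The useful seed for level $d$ is kept, because $\hat\pi\ge(1-\delta)\lambda-\lambda/8\ge\lambda/2$ and
$$\operatorname{tr}((I-\hat P)\hat\Sigma)\le\operatorname{tr}((I-\Pi_d)\hat\Sigma)\le\delta+\tau\le2\tau .$$

Conversely, every kept seed has $\pi\ge3\lambda/8$. So for some level $d$, the weights $a(x)$ of its rows sum to at least $\frac32\alpha m\ge\lceil\alpha m\rceil$. For a useful seed, we may take its own level. For fixed $z$, the sum $\sum a(x)\langle x,z\rangle^2$ over this level is at least the sum of its $\lceil\alpha m\rceil$ smallest values of $\langle x,z\rangle^2$. Assumption 4.3 therefore gives $\Sigma\succeq\kappa\Pi_d$. Hence
$$\kappa\|(I-\hat P)\Pi_d\|_F^2\le\operatorname{tr}((I-\hat P)\Sigma)\le3\tau=\kappa\omega^2.\tag{8}$$

The two projections have equal rank, so $\|\hat P-\Pi_d\|\le\omega$ in operator norm. Testing on a far row shows that $\|\Pi_d-\Pi_{d'}\|\ge\varepsilon$ for $d\ne d'$. The algorithm thus retains exactly one subspace per level, and we index them accordingly.

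**Step 4: the selected draws have the right level.** Fix $d$, and let $\hat P$ project onto $\hat S_d$. By (8), $S_d=S(X^*)$ for some $X^*$ with $\|X^*\|_F\le2\omega$. For $\|X\|_F\le4\omega$, a good $J$ and $z\in\hat S_d$, (1) gives
$$\|z+Xz\|_J\ge\|z+X^*z\|_J-6\sqrt n\,\omega\|z\|\ge0.6\|z\| .$$
It follows that
$$\|w\|\le2\|w\|_J\ \text{ on }S(X),\qquad\|T_X\|\le2\sqrt n,\qquad\|T_X-T_0\|\le O(n^2)\|X\|.\tag{9}$$
For the last bound, write $T_X=U(U^\top GU)^{-1}U^\top G$, where $Uz=z+Xz$ and $\langle w,Gw\rangle=\|w\|_J^2$. Then use $\|U\|\le2$, $\|G\|\le n$ and $U^\top GU\succeq I/4$. By (9), the best fit in $S(X)$ to a row $x$ has norm at most $2\|x\|_J\le3$.

A row of level $d'\ne d$ is within $\sqrt n\,\omega<\varepsilon/4$ of $\hat S_{d'}$ in $\|\cdot\|_J$, so it is not selected for $d$. A far row of level $d$ with a good pattern is selected. Indeed, its best fit in $\hat S_{d'}$ lies within $3\omega$ of $S_{d'}$, so its residual is at least $\varepsilon/\sqrt2-3\sqrt n\,\omega>\varepsilon/4$.

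**Step 5: the iteration contracts.** For a selected draw, put $z=\hat Px$, so that $x=z+X^*z$. Then
$$\|T_0x-z\|=\|T_0X^*z\|\le4\sqrt n\,\omega .$$
For any $H:\hat S_d\to\hat S_d^\perp$, the vector $HT_0x$ is orthogonal to the range of $T_0$. Averaging over the extra index $j$ gives
$$\mathbb E_jL(H)^2=\|(I-T_0)HT_0x\|^2\ge\|HT_0x\|^2\ge\tfrac12\|Hz\|^2-16n\omega^2\|H\|_F^2 .$$
By Assumption 4.3, the far rows of level $d$ satisfy $\frac1m\sum\|H\hat Px\|^2\ge\kappa(1-\omega^2)\|H\|_F^2$. Hence the random quadratic form $\mathbf 1\{\text{selected and good}\}L(H)^2$ has mean at least $\frac\kappa4\|H\|_F^2$. By (1) and (9), its Hilbert–Schmidt norm is at most $36n^2$. Using Chebyshev's inequality, we exclude the sixth event and obtain, for all $d$ and $H$,
$$\frac1M\sum_{\text{selected}}L(H)^2\ge\frac\kappa8\|H\|_F^2.\tag{10}$$

Let $\|X\|_F\le4\omega$ and $\Delta=X-X^*$. Since $x+\Delta z\in S(X)$, each selected draw has $F(X)=-((I-T_X)\Delta z)_j$. Therefore
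$$|F(X)+L(\Delta)|=\Big|\big((T_X-T_0)\Delta z+(I-T_0)\Delta(T_0x-z)\big)_j\Big|\le O(n^3\omega)\|\Delta\|_F .$$
By (10), $L$ is injective, and the error after one step is $L^+(F(X)+L(\Delta))$. Its Hilbert–Schmidt norm is at most
$$O(n^3\omega/\sqrt\kappa)\,\|\Delta\|_F\le\tfrac12\|\Delta\|_F,$$
provided $c_0$ is small. By induction, the iterates satisfy $\|X\|_F\le4\omega$, and after $k$ steps $\|X-X^*\|_F\le2^{-k}$.

**Step 6: imputation.** Put $\theta=2^{-k}$. Every vector $w$ of a refined subspace is within $\theta\|w\|$ of the corresponding true subspace, and conversely. So the best fit $w$ to any row $x$ has $\|x-w\|_J\le\sqrt n\,\theta$. It also has $\|w\|\le3$, so some $w'$ in a true subspace satisfies $\|w-w'\|\le3\theta$.

Then $\|x-w'\|_J\le4\sqrt n\,\theta$. The pattern is good, so $\|x-w'\|\le6\sqrt n\,\theta$. By (1), $\|x-w\|_\infty\le9n\theta$.

None of the six excluded events depends on $k$. The running time follows from Remark 3.1 and $M\le m$. ∎

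### B.5 Proof of sample efficiency

**Proof of Corollary 4.8.** All constants here may depend on $a$. Consider the $n\times2r$ matrices formed by pairs of distinct Gaussian bases, or the single basis if $l=1$. By standard Gaussian tail bounds, with probability $1-o(1)$ they all have singular values in $[0.9\sqrt n,1.1\sqrt n]$ and squared row lengths $O(\log n)$. This gives Assumption 4.1 with $\mu r=O(\log n)$.

The same event shows that every $x\in S_d$ is at distance at least $0.8\|x\|$ from the other subspaces. A row has norm at least $1/2$ with probability at least $1/2$. Hence Assumption 4.2 holds with $\varepsilon=0.4$ and $\nu=1/(4l)$, with probability $1-o(1)$, once $c$ is large. In particular, $\alpha=n^{-O(1)}$.

For a unit vector $z\in S_d$, a uniform point of the unit ball lies in the slab $|\langle x,z\rangle|\le\theta$ with probability $O(\sqrt r\,\theta)$. Choose $\theta$ of order $\alpha/\sqrt r$ so that this is at most $\alpha/4$. Slabs have VC dimension $O(r)$. By uniform convergence, if $m\ge n/\alpha^2$, then with probability $1-o(1)$ no slab contains more than $\alpha m/2$ rows of its level. This gives Assumption 4.3 with $\kappa=\alpha\theta^2/2=n^{-O(1)}$.

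Theorem 4.6 now applies with $m=n^c$ for a large integer $c$ and with $p=c'\log^2n/n$. Finally, the expected number of pairs of rows with at least $2c+1$ common observed columns is at most $m^2(np^2)^{2c+1}=n^{-1+o(1)}$. ∎
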